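# Critical Adaptivity: When Anon Must Extrapolate to Generalize on Diagonal Networks with Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The Anon optimizer lets the adaptivity $\gamma$ leave the interval $[0,1]$ between SGD and Adam, and its experiments suggest that some architectures generalize best outside that interval. We prove that this happens on both sides. We study diagonal networks with $\pm1$ inputs, trained to convergence with label noise, Anon's delayed pre-conditioner, and step size $\eta_0/\sqrt t$ for sufficiently small $\eta_0$. Each network in our family has an explicit *critical adaptivity*. For $\gamma$ below it and almost all labels, Anon converges with high probability, from any nondegenerate initialization, to the interpolant of minimum smoothed $\ell_p$ norm, with $p$ explicit. In noisy sparse regression with $n^3\le d\le n^{O(1)}$, Anon with a small stabilizer and slightly subcritical $\gamma$ attains the minimax rate. For two-layer networks this $\gamma$ is negative, and every $\gamma\in[0,2]$ has risk $\Omega(1/\log d)$. For networks with reciprocal weights it is close to $3/2$, and every $\gamma\le1$ asymptotically does no better than predicting zero.

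## 1 Introduction

Optimizers that fit the same data can generalize very differently (Wilson et al., 2017). A common response is to search between SGD and Adam (Chen et al., 2020). Y. Zhang et al. (2026) question this restriction. They measure adaptivity by the response of a pre-conditioner to a rescaling of the gradients, and their optimizer Anon allows any real value. Their best results use slightly negative adaptivity on CNNs and adaptivity of at least one on Transformers.

Their theorems bound regret and gradient norms, with the same rate for every $\gamma$. They do not identify the solution that Anon finds or its test error. The main hypothesis is therefore open: *can an architecture require adaptivity outside $[0,1]$ in order to generalize well, and what determines the value it needs?*

We answer this for diagonal networks with $\pm1$ inputs, trained to convergence under label noise with a small learning-rate constant. Our contributions are:

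- **A global description of the limit.** We analyze the discrete Anon algorithm with momentum, arbitrary fixed $\beta_1,\beta_2$, and its default delay schedule. Below a critical adaptivity, it converges to a unique interpolant that does not depend on the initialization.
- **A phase transition at zero adaptivity.** On two-layer networks, negative adaptivity minimizes a strictly convex penalty. Every $\gamma\in(0,2]$ instead leads to an interpolant with exactly $n$ nonzero weights.
- **Extrapolation is necessary on both sides.** On one sparse regression task, Anon attains the minimax rate with $\gamma<0$ on one architecture and with $\gamma>1$ on another. In both cases every $\gamma\in[0,1]$ is worse by a polynomial factor.

## 2 Preliminaries

### 2.1 The Frame of Delayed Optimizers

Operations on vectors are element-wise, and $\|\cdot\|$ is the Euclidean norm. Fix a $C^1$ function $\psi:[0,\infty)\to(0,\infty)$ and $\beta_1,\beta_2\in[0,1)$. Put $t_k=2^k$ and $t_{-1}=0$.

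**Algorithm 1.** Start from $\theta_0$ and $m_0=0$. For $t=1,2,\dots$:

1. Compute a stochastic gradient $g_t$ at $\theta_{t-1}$, and set $m_t=\beta_1m_{t-1}+(1-\beta_1)g_t$.
2. If $t=t_k$, let $\nu_k$ be the average of $g_l^2$ over $t_{k-1}<l\le t_k$, with weights proportional to $\beta_2^{t_k-l}$. Set $s_0=1/\psi(\sqrt{\nu_0})$, and for $k\ge1$ set
$$s_k^{-2}=\tfrac12s_{k-1}^{-2}+\tfrac12\psi(\sqrt{\nu_k})^2 .$$
3. With the latest $s_k$, set $\theta_t=\theta_{t-1}-\eta_ts_km_t$, where $\eta_t=\eta_0t^{-1/2}/(1-\beta_1^t)$.

Step 2 is the incremental delay update (IDU) of Y. Zhang et al. (2026). Their definition of adaptivity, applied to $\psi$, reads
$$A(x)=x\psi'(x)/\psi(x),\qquad x>0 .$$

| Optimizer | $\psi(x)$ | $A(x)$ |
|---|---|---|
| SGD with momentum | $1$ | $0$ |
| Adam with IDU | $x+\epsilon$ | $x/(x+\epsilon)$ |
| Anon | $(x^2+\epsilon)^{\gamma/2}$ | $\gamma x^2/(x^2+\epsilon)$ |

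Here $\epsilon>0$. The last row is unconstrained Anon with the learning-rate schedule of its regret theorem.

### 2.2 Diagonal Networks and Label Noise

The data are $X\in\{\pm1\}^{n\times d}$, with columns $X_i$, and $y\in\mathbb R^n$. The network has parameters $\theta\in\mathbb R^{2d}$ and predicts $\langle w,x\rangle$, where
$$w_i=z_i-z_{i+d},\qquad z=\chi(\theta).$$
The link $\chi$ is a positive solution of $\chi'=\chi^\alpha$ on its maximal interval, with $\alpha\in\{\tfrac12\}\cup[\tfrac23,\infty)$. An initialization is *nondegenerate* if all its coordinates lie in that interval.

**Definition.** The *critical adaptivity* of the network is $\gamma_\alpha=2-1/\alpha$.

| Architecture | $\chi(\theta)$ | $\alpha$ | $\gamma_\alpha$ |
|---|---|---|---|
| Two layers | $\theta^2/4$, $\theta>0$ | $1/2$ | $0$ |
| $L\ge3$ layers | $(\theta/L)^L$, $\theta>0$ | $1-1/L$ | $(L-2)/(L-1)$ |
| Exponential weights | $e^\theta$ | $1$ | $1$ |
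| Reciprocal weights | $-1/\theta$, $\theta<0$ | $2$ | $3/2$ |

Up to scaling, the first two rows are the networks of Woodworth et al. (2020).

Write $M=[X,-X]$ and $r_t=Mz_t-y$. At step $t$ we draw $j_t$ uniformly from $[n]$ and $\zeta_t$ uniformly from $\{\pm\sigma\}$, independently, where $\sigma>0$. The loss is half the squared error on example $j_t$ with label $y_{j_t}+\zeta_t$. Thus
$$g_t=\rho_t\,z_{t-1}^\alpha\,M^\top e_{j_t},\qquad \rho_t=r_{t-1,j_t}-\zeta_t .$$

### 2.3 What Is Known about the Optimal Adaptivity

Label noise makes SGD reduce the trace of the Hessian (Blanc et al., 2020). On two-layer diagonal networks this promotes sparsity (HaoChen et al., 2021; Z. Li et al., 2022; Pillaud-Vivien et al., 2022).

The closest work is that of X. Li et al. (2025) and K. Zhang et al. (2026). They derive limiting dynamics for adaptive methods near a manifold of minimizers, over $O(\eta^{-2})$ steps, as $\eta\to0$ and $\beta_2\to1$. X. Li et al. identify $\operatorname{tr}(\operatorname{Diag}(H)^{1/2})$ as Adam's regularizer, and they also consider other exponents. Our penalty is the analogue of theirs for our networks, so we do not claim its form as new. We prove global, infinite-time convergence of the discrete algorithm, and we deduce separations between $[0,1]$ and the adaptivities on either side of it. Negative exponents have also been studied empirically by G. Zhang and Liu (2026).

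Donhauser et al. (2022) discovered that minimum $\ell_p$-norm interpolation achieves fast rates for $p$ slightly above one. Kur and Bizeul (2026) extended this to sub-Gaussian inputs. Sparse interpolants have only logarithmic rates (Muthukumar et al., 2020; Chatterji and Long, 2022). Our separations rest on these phenomena. We prove the versions we need, which allow for the stabilizer $\epsilon$ and for ties among $\ell_1$ minimizers.

## 3 How Adaptivity Selects the Solution

Define
$$\varphi(z)=\frac{z^{2\alpha-1}}{\psi(\sigma z^\alpha)},\qquad \Phi(z)=\int_0^z\varphi .$$
Differentiating gives
$$z\varphi'(z)/\varphi(z)=\alpha\big(\gamma_\alpha-A(\sigma z^\alpha)\big).\tag{1}$$
So $\Phi$ is strictly convex below the critical adaptivity and strictly concave above it.

**Theorem 1 (Limit of training).** Let $X$ have rank $n$ and no two parallel columns. Fix $\alpha,\psi,\sigma$ as in one of the cases below. For Lebesgue-almost every $y$, every nondegenerate $\theta_0$ and all $\beta_1,\beta_2\in[0,1)$, the corresponding conclusion holds with probability tending to one as $\eta_0\downarrow0$.

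1. If $A(x)<\gamma_\alpha$ for all $x>0$, then $w_t$ converges to the unique solution of
$$\min_w\ \sum_{i=1}^d\Phi(|w_i|)\quad\text{subject to}\quad Xw=y .$$
2. If $\alpha=\frac12$ and $A\equiv0$, then $w_t$ is bounded, and all its limit points are minimum $\ell_1$-norm interpolants.
3. If $\alpha=\frac12$, $0<A\le2$, and $\psi$ is real analytic on $(0,\infty)$, then $w_t$ converges to an interpolant with exactly $n$ nonzero entries.

Each conclusion concerns the exact limit $t\to\infty$ at a fixed $\eta_0$. For Anon, case 1 covers every $\gamma<\gamma_\alpha$. Up to constants, the penalty is then
$$\sum_i\big(\sigma^2|w_i|^{2\alpha}+\epsilon\big)^{1-\gamma/2},$$
a smoothed $\ell_p$ penalty with $p=\alpha(2-\gamma)$. The proof is in Appendix B.

**Intuition.** Call the steps between two refreshes a block. Under IDU, $\sum\eta_t$ over a block tends to infinity, while $\sum\eta_t^2$ tends to a small constant. Each block therefore has time to fit the data, and label noise moves the iterate by about one mirror descent step along the set of interpolants. Near interpolation $\sqrt{\nu_k}\approx\sigma z^\alpha$, so the refresh makes the gradient in that step approximately $\varphi(z)$.

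## 4 Generalization

Let $X$ have independent uniform $\pm1$ entries, and let $y=Xw^*+\xi$ with independent $\xi\sim N(0,I_n)$. The target satisfies $\|w^*\|\le1$ and has at most $k_*$ nonzero entries, where $1\le k_*\le n^{1/10}$. The excess test error is $\operatorname{Risk}(w)=\|w-w^*\|^2$. The minimax order for sparse regression in our regime is $k_*\ln d/n$ (Raskutti et al., 2011).

**Theorem 2 (Risk of the limit).** Fix $\kappa\ge3$. Let $n^3\le d\le n^\kappa$, with $n$ sufficiently large in terms of $\kappa$. Fix $\alpha,\psi,\sigma$ as in one of the cases below. With probability at least $0.99$ over the data, Theorem 1 applies, and every limit point $\hat w$ that it allows satisfies the stated bound. The constants $C,c>0$ are absolute.

**(a)** For Anon with $\gamma=\gamma_\alpha-\frac1{\alpha q}$, where $6\le q\le\frac1{14}\ln n$, and with $\epsilon\le\sigma^2d^{-4\alpha}$,
$$\operatorname{Risk}(\hat w)\le C\,k_*\,q\,d^{2/q}/n .$$

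**(b)** In cases 2 and 3 of Theorem 1,
$$\operatorname{Risk}(\hat w)\ge c/\ln d .$$

**(c)** If $A\le\bar A<\gamma_\alpha$ and $p=\alpha(2-\bar A)$, then
$$\operatorname{Risk}(\hat w)\ge\|w^*\|^2-C\sqrt{k_*n}\;d^{-\min(1/2,\,1-1/p)} .$$

The proof is in Appendix C. Taking $q=\frac1{14}\ln n$ gives $d^{2/q}\le e^{28\kappa}$. So every architecture in the family attains the minimax order just below its critical adaptivity. Two of them give the separations.

**Corollary 3 (Extrapolation is necessary on both sides).** Work in the setting of Theorem 2, with $\epsilon$ as in (a) for the upper bounds.

- *Two layers.* Anon with $\gamma=-28/\ln n$ has risk $O_\kappa(k_*\ln d/n)$. SGD with momentum, Adam with IDU, and Anon with any $\gamma\in[0,2]$ have risk at least $c/\ln d$, for any $\epsilon>0$.
- *Reciprocal weights.* Anon with $\gamma=\frac32-7/\ln n$ has risk $O_\kappa(k_*\ln d/n)$. Every instance of Algorithm 1 with $A\le1$ has risk at least $\|w^*\|^2-C\sqrt{k_*n/d}$.

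**The role of negative adaptivity.** On two-layer networks, nonnegative adaptivity fits the noise $\xi$ with $O(n)$ weights, which must then be large. Slightly negative adaptivity spreads the noise over many weights while retaining the signal. By (c), a fixed negative value loses the signal once $d$ is a large enough power of $n$. The useful values therefore lie just below zero.

## 5 Conclusion

For diagonal networks trained to convergence with label noise and delayed pre-conditioning, the architecture determines a critical adaptivity $2-1/\alpha$. Slightly subcritical Anon attains the minimax rate in our sparse regression model. Depending on the architecture, reaching that rate can require adaptivity below that of SGD or above that of Adam.

# Appendix

## A Limitations and Future Work

Our lower bounds concern the limit of Algorithm 1 for small $\eta_0$. They do not cover early stopping, training without label noise, or Adam with a pre-conditioner refreshed at every step.

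The admissible $\eta_0$ depends on the data, the initialization and the other hyperparameters. We give no bound on training time. Progress along the interpolants occurs on the scale $\eta_0^2\ln t$, so it is slow.

The $\pm1$ inputs and $\pm\sigma$ noise make squared gradients deterministic at interpolation. This is what permits an exact limit at fixed $\beta_2$. For $\alpha>\frac12$ we do not analyze $\gamma\ge\gamma_\alpha$, and we prove nothing about CNNs or Transformers.

## B Theorem 1 in Main Paper

Put
$$P=\{z\ge0:Mz=y\},\qquad R(z)=\sum_{i\le 2d}\Phi(z_i),\qquad Q(z)=\int_1^zv^{-2\alpha}\,dv .$$
The function $R$ is coercive in all three cases. In cases 1 and 2, $\varphi$ is positive and nondecreasing. In case 3, $A\le2$ gives $\varphi(z)\ge c/z$ for $z\ge1$.

Let $\mathcal F_t$ be generated by the first $t$ draws. Constants $C,c$ may depend on the data, on $\alpha,\psi,\sigma,\beta_1,\beta_2,\theta_0$, and on a bound $K$ fixed in B.3. They do not depend on $k$ or $t$, nor on $\eta_0$ before B.7. We always take $\eta_0$ small.

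### B.1 The Exceptional Labels

Exclude every $y$ that lies in the span of fewer than $n$ columns of $M$. Then the columns in the support of any $z\in P$ span $\mathbb R^n$. By compactness there is $\varrho>0$ such that
$$M\operatorname{diag}(z^{2\alpha})M^\top\succeq cI\quad\text{if } z\ge0,\ \|z\|_1\le K,\ \|Mz-y\|\le\varrho .\tag{2}$$

In case 3 we exclude one more set. Put
$$b(z)=-z\varphi(z)\varphi'(z)=\frac{A(\sigma\sqrt z)}{2\psi(\sigma\sqrt z)^2}.$$
This function is analytic and positive on $(0,\infty)$, and it tends to zero at zero. So it is nonconstant, and $(0,\infty)$ is a countable union of points and of open intervals on which $b$ is a diffeomorphism.

Exclude every $y=Mz$ with $z\ge0$ for which $b(z_i)$ takes at most $n-1$ distinct values on the support of $z$. These labels are covered by countably many $C^1$ images of open subsets of $\mathbb R^j$ with $j\le n-1$. They form a null set.

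### B.2 Expansion of One Block

Fix $k$, and write $s=s_k$ and $\delta=\delta_k=\eta_02^{-k/2}$. The estimates in this subsection hold at time $t\in[t_k,t_{k+1}]$ provided $\|z_l\|_1\le K$ for all $l<t$. Under this condition $|\rho_t|\le C$ and $c\le s\le C$.

We have $(\ln\chi)'=z^{2\alpha-1}/z^\alpha$ with $2\alpha\ge1$. So a change of size $O(\delta z^\alpha)$ in $\theta$ stays in the domain of $\chi$ and multiplies $z$ by $1+O(\delta)$. Induction on $t$, using $\beta_1(1+O(\eta_0))<1$, gives
$$|m_t|\le Cz_{t-1}^\alpha,\qquad z_t=z_{t-1}(1+O(\eta_t)).\tag{3}$$

**Momentum.** We use the standard device of a virtual iterate. Put
$$\hat\eta_t=\sum_{l\ge1}\beta_1^l\eta_{t+l},\qquad \bar\eta_t=(1-\beta_1)(\eta_t+\hat\eta_t)=\eta_0t^{-1/2}(1+O(1/t)).$$
Within the block $\bar\eta_t\asymp\delta$. Define
$$\tilde\theta_{t_k}=\theta_{t_k}-\hat\eta_{t_k}sm_{t_k},\qquad \tilde\theta_t=\tilde\theta_{t-1}-\bar\eta_tsg_t .$$
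Since $\hat\eta_{t-1}=\beta_1(\eta_t+\hat\eta_t)$, we have $\tilde\theta_t=\theta_t-\hat\eta_tsm_t$ for $t<t_{k+1}$. The last step uses $s_{k+1}$, which adds a discrepancy $O(\delta z^\alpha)$. Hence $\tilde z_t=\chi(\tilde\theta_t)$ satisfies
$$\tilde z_t=z_t(1+O(\delta)),\qquad Q(\tilde z_t)=Q(z_t)+O(\delta)$$
throughout the block. Taylor's formula gives
$$\tilde z_t-\tilde z_{t-1}=-\bar\eta_t\rho_t\,sz_{t-1}^{2\alpha}M^\top e_{j_t}+O(\delta^2).\tag{4}$$

**Mirror coordinates.** The use of $Q$ follows the mirror descent view of diagonal networks (Woodworth et al., 2020; Pillaud-Vivien et al., 2022). The first three derivatives of $Q\circ\chi$ are $z^{-\alpha}$, $-\alpha z^{-1}$ and $\alpha z^{\alpha-2}$. Therefore
$$Q(\tilde z_t)-Q(\tilde z_{t-1})=-\bar\eta_t\rho_tsM^\top e_{j_t}-\tfrac\alpha2\sigma^2\bar\eta_t^2s^2z_{t-1}^{2\alpha-1}+\mathfrak m_t+O(\delta^2\|r_{t-1}\|+\delta^3).$$
Here $\mathfrak m_t=\bar\eta_t\zeta_ts\big((z_{t-1}/\tilde z_{t-1})^\alpha-1\big)M^\top e_{j_t}$ is a martingale difference of size $O(\delta^2)$. Summing yields
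$$Q(z_t)-Q(z_{t_k})=s\big(M^\top\Lambda_t-h_t\,su_t\big)+E_t,\tag{5}$$
where $\Lambda_t\in\mathbb R^n$, $u_t$ is a weighted average of $z_l^{2\alpha-1}$ over $t_k\le l<t$, and $h_t=\frac\alpha2\sigma^2\eta_0^2\ln(t/t_k)$. At the end of every block, $h_t$ equals
$$h:=\tfrac\alpha2\sigma^2\eta_0^2\ln2 .$$
With sums over $t_k<l\le t$, and for $t_k\le t'\le t$, the error satisfies
$$\|E_t\|\le C\Big(\delta+\delta^2\sum_l\|r_{l-1}\|\Big)+\Big\|\sum_l\mathfrak m_l\Big\|,\qquad \|E_t-E_{t'}\|\le C\big(\delta+\delta^2(t-t')\big).\tag{6}$$
The block has $\eta_0^2/\delta^2$ steps. By Doob's inequality, the maximum of the stopped martingale has expectation $O(\delta)$.

**The refresh.** We have $g_t^2=\rho_t^2z_{t-1}^{2\alpha}$, and the weights defining $\nu_{k+1}$ decay geometrically. By (3),
$$\sqrt{\nu_{k+1}}=z_{t_{k+1}}^\alpha(\sigma+\upsilon_k),\qquad \upsilon_k=-\sigma^{-1}\langle\varpi_k,r_{t_{k+1}}\rangle\mathbf 1+O(\|r_{t_{k+1}}\|^2+\delta),\tag{7}$$
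where $\varpi_k$ is the average of $\zeta_te_{j_t}$ with the same weights.

### B.3 Reaching the Interpolants

The first lemma is a continuous-time relative of a theorem of Güntürk and Thao (2019).

**Lemma 4.** For every finite family of vectors $M_i$ there is a constant $L$ with the following property. If $\dot r=-\sum_ia_i(t)M_iM_i^\top r$ on $[0,T]$, with bounded measurable $a_i\ge0$, then
$$\int_0^T\sum_ia_i|M_i^\top r|\,dt\le L\big(\|r(0)\|^2-\|r(T)\|^2\big)^{1/2}.$$

*Proof.* Call the left side the *length*. Call
$$\|r(0)\|^2-\|r(T)\|^2=2\int_0^T\sum_ia_i(M_i^\top r)^2\,dt$$
the *dissipation*. We induct on the size of the family, the empty case being trivial. We may assume that $r$ lies in the span of the family and that $\|r(0)\|=1$.

Suppose first that $\|r(T)\|\ge\frac12$. At every time some $i$ has $|M_i^\top r|\ge2c$. Divide time into epochs. An epoch starts by choosing such an $i$ and ends when $|M_i^\top r|$ falls to $c$.

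Consider an epoch with dissipation $e\le1$. Index $i$ contributes length at most $Ce$. Treat its term as a forcing, of total size at most $Ce$, for the system without $i$. By variation of constants and induction, the forced part of $r$ has norm at most $Ce$ and contributes length at most $Ce$. The unforced part therefore dissipates at most $Ce$, and by induction it contributes length at most $C\sqrt e$. So the epoch has length at most $C\sqrt e$.

A completed epoch has length bounded below. Hence it has $e\ge c'$, and its length is at most $Ce$. Summing over the completed epochs and the last one proves the claim.

If $\|r(T)\|<\frac12$, cut at the times when $\|r\|$ halves. The lengths are bounded by a geometric series, and the dissipation is at least $\frac34$. ∎

**Lemma 5.** Consider $\dot z=-\frac1ns(t)z^{2\alpha}M^\top(Mz-y)$, started at $z_0>0$, with measurable $s(t)\in[s_-,s_+]^{2d}$ and $s_->0$. Then $\|z(t)\|_1\le K_0$, where $K_0$ depends only on $M,y,z_0$. Moreover $r(t)=Mz(t)-y$ tends to zero uniformly over such $s(\cdot)$.

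*Proof.* Apply Lemma 4 with $a_i=s_iz_i^{2\alpha}/n$. It gives $\int\|\dot z\|_1\le L\|r(0)\|$, which proves the first claim.

The norm $\|r\|$ is nonincreasing. Suppose it exceeds $\iota>0$ on $[0,T]$. Since $M=[X,-X]$ has rank $n$, at any time $t\le T$ some $i$ has $M_i^\top r\le-2c\iota$. Let $t'$ be the next time at which $M_i^\top r=-c\iota$, or $T$ if that is earlier.

We have $\frac d{dt}Q(z_i)=-s_iM_i^\top r/n$. Thus $Q(z_i(t))\ge-C(1+t)$, and on $[t,t']$ the quantity $Q(z_i)$ grows at rate at least $c'\iota$. It is also bounded above. Hence $1+t'\le C_\iota(1+t)$.

Each completed interval of this kind uses length at least $c''\iota$. So there are boundedly many consecutive ones, and $T$ is bounded independently of $s(\cdot)$. ∎

Define the lag and the potential by
$$\omega_k=s_k^{-2}-\psi(\sigma z_{t_k}^\alpha)^2,\qquad V_k=R(z_{t_k})+\|\omega_k\|^2 .$$
If all iterates up to time $t_k$ satisfy $\|z\|_1\le K_0+1$, then $V_k\le\bar V$ for a constant $\bar V$. Fix $K\ge K_0+1$ such that $\{R\le\bar V+1\}\subset\{\|z\|_1\le K/3\}$.

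Given $\iota\in(0,\varrho)$, choose $T$ large, and let $k_0$ be the first $k$ with $\eta_02^{k/2}\ge T$. For sums over $t\le t_{k_0}$, as $\eta_0\to0$,
$$T\le\sum\bar\eta_t\le CT,\qquad \sum\bar\eta_t^2=O(\eta_0^2k_0)\to0,\qquad \sum_k\delta_k\to0 .$$
Compare $z_t$ with the solution in Lemma 5 driven by the realized pre-conditioners. By (4), Doob's inequality and Gronwall's lemma, their maximal distance up to time $t_{k_0}$ tends to zero in probability. So, with probability tending to one,
$$\max_{t\le t_{k_0}}\|z_t\|_1\le K_0+1,\qquad V_{k_0}\le\bar V,\qquad \|r_{t_{k_0}}\|\le\iota .$$
From now on we condition on such a history.

### B.4 The Errors Are Summable

Let $\tau$ be the first $t\ge t_{k_0}$ with $\|z_t\|_1>K$ or $\|r_t\|>\varrho$. In block $k$, put $\tilde r_t=M\tilde z_t-y$ and $H_t=M\operatorname{diag}(sz_t^{2\alpha})M^\top$. For $t\le\tau$, (4) gives
$$\tilde r_t=\tilde r_{t-1}-\bar\eta_t\rho_tH_{t-1}e_{j_t}+O(\delta^2).\tag{8}$$
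The increment is $O(\delta)$, and its conditional mean is $-\bar\eta_tH_{t-1}\tilde r_{t-1}/n+O(\delta^2)$. By (2) and Young's inequality,
$$\mathbb E\big[\|\tilde r_t\|^4\mid\mathcal F_{t-1}\big]\le(1-2c\delta)\|\tilde r_{t-1}\|^4+C\delta^2\|\tilde r_{t-1}\|^2+C\delta^4\le(1-c\delta)\|\tilde r_{t-1}\|^4+C\delta^3 .$$
Iterating, for $t_k\le t'\le t\le t_{k+1}$ and on $\{\tau>t'\}$, we obtain
$$\mathbb E\big[\|r_t\|^4\mathbf 1_{\tau\ge t}\mid\mathcal F_{t'}\big]^{1/4}\le e^{-c\delta(t-t')}\|r_{t'}\|+C\sqrt\delta .\tag{9}$$

On $\{\tau>t_k\}$ define
$$\varepsilon_k=\delta_k+\max_{t_k\le t\le t_{k+1}\wedge\tau}\big(\|r_t\|+\|E_t\|\big),$$
and otherwise put $\varepsilon_k=0$. The process $\|\tilde r_{t\wedge\tau}\|^4+C\delta^3(t_{k+1}-t)$ is a nonnegative supermartingale on the block. Its maximal inequality and (6) give, on $\{\tau>t_k\}$,
$$\mathbb E[\varepsilon_k\mid\mathcal F_{t_k}]\le C\big(\|r_{t_k}\|+\delta_k^{1/4}\big).$$
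For large $T$, the exponential factor in (9) over a full block is at most $\frac12$. Hence
$$\mathbb E\sum_{k\ge k_0}\varepsilon_k\le C(\iota+\eta_0^{1/4}),$$
with $C$ independent of $\iota$ and $T$. Since $\iota$ is arbitrary, it suffices to prove the theorem almost surely on
$$\mathcal G=\Big\{\sum_{k\ge k_0}\varepsilon_k\le\varepsilon_*\Big\},$$
where $\varepsilon_*<\varrho$ is a small constant.

### B.5 Descent

Work on $\mathcal G$, and suppose that $\tau>t_k$ and $V_k\le\bar V+1$. Write $z=z_{t_k}$ and $\varepsilon=\varepsilon_k$.

**The block is completed.** Suppose $\|\ln z_l-\ln z\|_\infty\le1$ for $t_k\le l\le t$. Equation (5) and the mean value theorem give
$$z_t-z=W_t(M^\top\Lambda_t-h_tsu_t)+O(\varepsilon),\qquad W_t=\operatorname{diag}(s\hat z^{2\alpha}),\tag{10}$$
where each $\hat z_i$ lies between $z_i$ and $z_{t,i}$. Multiply by $M$. The left side becomes $O(\varepsilon)$, so (2) gives
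$$\|\Lambda_t\|+\|Q(z_t)-Q(z)\|\le C(h+\varepsilon).\tag{11}$$
Since $d\ln z/dQ=z^{2\alpha-1}$ is bounded, this implies $\|\ln z_t-\ln z\|_\infty\le\frac12$. By (3), the supposition extends to $t+1$, and so to the whole block. Thus $\|z_t\|_1\le eK/3<K$, and $\tau>t_{k+1}$.

**The endpoint controls the block.** Let $\Delta$ denote the increment over the block, and write $u,\Lambda,E$ for values at its end. Put
$$\Omega=\max_t\|z_t-z\|,\qquad N=N_k=\|\Delta z/z^\alpha\| .$$
Then $\|\Delta z\|\le CN$, and $N\le C(h+\varepsilon)$ by (11). Eliminating $\Lambda_t$ from (10) gives
$$z_t-z=-h_t\big(I-W_tM^\top(MW_tM^\top)^{-1}M\big)W_tsu_t+O(\varepsilon).$$
Both $W_t$ and $W_tsu_t$ lie within $O(\Omega)$ of their values at $\hat z=z$, $u_t=z^{2\alpha-1}$. This uses $2\alpha\ge1$, $4\alpha-1\ge1$, and the comparability of all iterates in the block. So $z_t-z=h_tv+O(h\Omega+\varepsilon)$ for a vector $v$ independent of $t$. For small $h$ it follows that
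$$\Omega\le C(N+\varepsilon).\tag{12}$$

**The potential decreases.** If $z_i'$ lies between $z_i$ and $z_i+\Delta z_i$, then $|z_i'^{\,\alpha}-z_i^\alpha|\le CN$. Therefore
$$|\varphi(z_i')-s_iu_i|\le C(\|\omega_k\|+N)+C(2\alpha-1)z_i^{2\alpha-2}\Omega .$$
Multiply by $|\Delta z_i|\le z_i^\alpha N$. The factor $(2\alpha-1)z_i^{3\alpha-2}$ is bounded for our values of $\alpha$. By (12),
$$\Delta R\le\langle su,\Delta z\rangle+C(\|\omega_k\|N+N^2+\varepsilon).$$
Taking the inner product of (5) with $\Delta z/s$ gives
$$h\langle su,\Delta z\rangle=-\langle\Delta Q/s,\Delta z\rangle+\langle\Lambda,\Delta r\rangle+\langle E/s,\Delta z\rangle\le-cN^2+C\varepsilon(h+\varepsilon).$$
By (7), $\omega_{k+1}=\frac12\omega_k+O(N+\varepsilon)$, so
$$\|\omega_{k+1}\|^2\le\tfrac12\|\omega_k\|^2+C(N^2+\varepsilon).$$
If $\varepsilon\le h$ and $h$ is small, the last three displays give
$$V_{k+1}\le V_k-N_k^2-\tfrac14\|\omega_k\|^2+C\varepsilon_k.\tag{13}$$
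If $\varepsilon>h$, then $N$ and $\Delta R$ are $O(\varepsilon)$, and (13) holds as well.

Choose $C\varepsilon_*\le1$. By induction, $V_k\le\bar V+1$ for all $k$, and $\tau=\infty$. Summing (13) gives $N_k\to0$ and $\omega_k\to0$. By (12), the oscillation of $z_t$ within a block tends to zero.

### B.6 Identifying the Limit

Let $\bar z\in P$ be a limit point of $z_{t_k}$, with support $S$. Along the corresponding subsequence, $su\to\varphi(\bar z)$ and $\Delta Q_i\to0$ for $i\in S$. By (5),
$$\varphi(\bar z_S)=M_S^\top\lambda\quad\text{for some }\lambda .\tag{14}$$
If two points $\bar z,\bar z'\in P$ with the same support satisfy (14), then $\langle\varphi(\bar z)-\varphi(\bar z'),\bar z-\bar z'\rangle=0$. In cases 1 and 3, $\varphi$ is strictly monotone by (1), so $\bar z=\bar z'$. There are thus finitely many limit points. Since the increments tend to zero, $z_t$ converges.

In case 2, $s_k$ and $\varphi$ are constant. So in all three cases $s_k\to\bar s>0$ and $su\to\varphi(\bar z)$ along the whole sequence.

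We claim that every limit point $\bar z$ minimizes $\langle\varphi(\bar z),\cdot\rangle$ on $P$. Otherwise there is $z^\circ\in P$ such that $v=z^\circ-\bar z$ has $\langle\varphi(\bar z),v\rangle<0$. Since $Mv=0$, (5) and (11) show that the increments of $\langle v/\bar s,Q(z_{t_k})\rangle$ tend to $-h\langle\varphi(\bar z),v\rangle>0$. So this quantity tends to $+\infty$.

However, $Q(z_{t_k})$ is bounded above, and $v_i<0$ only where $\bar z_i>0$. So the quantity is bounded above along the subsequence converging to $\bar z$. This contradiction proves the claim.

In cases 1 and 2, $R$ is convex, so $\bar z$ minimizes $R$ on $P$. Since $\Phi$ is strictly increasing, $\bar z_i\bar z_{i+d}=0$ for all $i$. This proves both cases.

### B.7 Positive Adaptivity Avoids Dense Limits

In case 3, it remains to exclude each of the finitely many $\bar z\in P$ that satisfy (14) with $|S|>n$. The noise decays geometrically in $k$, so we argue directly. We combine a conditional escape probability, as in Pemantle (1990), with a coupling of two runs, as in Jin et al. (2017). Now $\eta_0$ is fixed and constants may depend on it.

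**The block map.** Here $Q=\ln$ and $u=\mathbf 1$. Put
$$Y_k=(\sqrt{z_{t_k}},s_k),\qquad \pi_k=(r^+,E,\upsilon)=(r_{t_{k+1}},E_{t_{k+1}},\upsilon_k).$$
By (5) and (7), the next state satisfies exactly
$$\sqrt{z^+}=\sqrt z\,\exp\big(\tfrac12[s(M^\top\Lambda-hs)+E]\big),\qquad Mz^+=y+r^+,$$
$$(s^+)^{-2}=\tfrac12s^{-2}+\tfrac12\psi\big(\sqrt{z^+}(\sigma+\upsilon)\big)^2 .$$
The derivative of $Mz^+$ in $\Lambda$ is positive definite, so $\Lambda$ is uniquely determined. Extend $\psi$ to a $C^1$ function across zero. The implicit function theorem gives $Y_{k+1}=G(Y_k,\pi_k)$, where $G$ is $C^1$ near $(\bar Y,0)$ and $\bar Y=(\sqrt{\bar z},\varphi(\bar z))=G(\bar Y,0)$.

**An unstable direction that the noise reaches.** Put $W=\operatorname{diag}(\bar z_S\varphi(\bar z_S))$ and $D=\operatorname{diag}(-\varphi'(\bar z_S))$. Both are positive definite. Coordinates outside $S$ enter the constraint only at second order. With $E=\upsilon=0$, the linearization on $S$ is
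$$\dot z^+=\dot z+W(M_S^\top\dot\Lambda-h\dot s),\qquad M_S\dot z^+=\dot r^+,\qquad \dot s^+=\tfrac12\dot s-\tfrac12D\dot z^+ .$$
Diagonalize the quadratic forms $D$ and $W^{-1}$ simultaneously on $\ker M_S\ne\{0\}$. This gives a basis of vectors $v$ satisfying
$$Dv=\mu W^{-1}v+M_S^\top a_v,\qquad \mu>0 .$$

Some $a_v$ is nonzero. Otherwise $\ker M_S$ is spanned by eigenvectors of $WD=\operatorname{diag}(b(\bar z_S))$. Partition $S$ by the value of $b(\bar z_i)$. The column spans of the classes are then linearly independent. By B.1 there are at least $n$ classes, so there are exactly $n$, each consisting of parallel columns. Since $|S|>n$, some class is $\{i,i+d\}$. This contradicts (14), because $\varphi>0$ and $M_{i+d}=-M_i$.

Fix $v$ with $a_v\ne0$. The functionals $f_1=\langle W^{-1}v,\dot z\rangle$ and $f_2=\langle v,\dot s\rangle$ obey
$$f_1^+=f_1-hf_2,\qquad f_2^+=\tfrac12f_2-\tfrac\mu2f_1^+-\tfrac12\langle a_v,\dot r^+\rangle .$$
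The matrix of this system has trace $\frac32+\frac{h\mu}2$ and determinant $\frac12$. So it has an eigenvalue above one. The corresponding left eigenvector has a nonzero second entry, since $h\ne0$.

Thus $J=\partial_YG(\bar Y,0)$ has a left eigenvector $\ell$, with eigenvalue above one, such that
$$\ell\big(\partial_{r^+}G(\bar Y,0)\,x\big)=\langle a_v,x\rangle\quad\text{for all }x .\tag{15}$$

**A cone estimate.** Split the state space into the spectral subspaces of $J$ for moduli above one and at most one. Write $Y=Y^u+Y^c$ accordingly. For some $a>0$ there are norms on these subspaces with
$$\|JY^u\|_u\ge(1+4a)\|Y^u\|_u,\qquad \|JY^c\|_c\le(1+a)\|Y^c\|_c .$$
We may scale $\|\cdot\|_c$ down by any factor. Also $\|Y^u\|_u\ge c|\ell(Y)|$. Put $\Gamma(Y)=\|Y^u\|_u-\|Y^c\|_c$.

Let $U$ be a small product of balls around $(\bar Y,0)$. On $U$, the map $G(\cdot,0)-J$ is $a$-Lipschitz for the sum of the two norms. So two runs in $U$ satisfy
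$$\Gamma(Y_{l+1}-Y'_{l+1})\ge(1+2a)\Gamma(Y_l-Y'_l)-C(\|\pi_l\|+\|\pi'_l\|).\tag{16}$$
The constant $C$ remains valid when $U$ shrinks or $\|\cdot\|_c$ is scaled down.

By (6), (7) and (9), for large $l$,
$$\mathbb E\big[\|\pi_l\|\mathbf 1_{\tau>t_{l+1}}\mid\mathcal F_{t_l}\big]\le C\sqrt{\delta_l}.$$
Hence there is $B_1$ with the following property. Given both histories up to $t_{k+1}$, with probability at least $\frac12$ the stopped error terms in (16) over $l>k$ sum to at most $B_1\sqrt{\delta_k}$.

Let $\mathcal A$ be the event that $\tau=\infty$, $Y_l\to\bar Y$, and $(Y_l,\pi_l)\in U$ for all $l\ge k_1$. It suffices to show that $\mathbb P(\mathcal A)=0$ for some $U$ and every $k_1$.

**A reflection coupling.** Take $k\ge k_1$ large, and put $\delta=\delta_k$ and $t'=t_{k+1}-\lfloor1/\delta\rfloor$. By (9) there is $B_0$ such that
$$\mathbb P\big(\tau>t',\ \|r_{t'}\|>B_0\sqrt\delta\ \big|\ \mathcal F_{t_k}\big)\le\tfrac12.\tag{17}$$
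Condition on a history with $\tau>t'$ and $\|r_{t'}\|\le B_0\sqrt\delta$. Write $H=H_{t'}$.

On $[t',t_{k+1}\wedge\tau]$, both $r_t$ and $H_t-H$ are $O(\sqrt\delta)$ in $L^2$, by (9) and (4). So (8) becomes
$$\tilde r_t=(I-\bar\eta_tH/n)\tilde r_{t-1}+\bar\eta_t\zeta_tHe_{j_t}+\text{remainder}.$$
The remainder is a martingale difference of $L^2$ size $O(\delta^{3/2})$ plus a term of $L^1$ size $O(\delta^2)$. Put $\Pi_t=\prod_{t<l\le t_{k+1}}(I-\bar\eta_lH/n)$, so that $cI\preceq\Pi_t\preceq I$. On $\{\tau>t_{k+1}\}$ we obtain
$$r_{t_{k+1}}=\Pi_{t'}r_{t'}+Z+O_{L^1}(\delta),\qquad Z=\sum_{t'<t\le t_{k+1}}\bar\eta_t\zeta_t\Pi_tHe_{j_t}.$$
The summands of $Z$ are independent, centered and $O(\delta)$, and the covariance of $Z$ is comparable to $\delta I$. By the Berry–Esseen and Chebyshev inequalities, for any $B_2$ there are $B_3$ and $p_0>0$ such that, for large $k$,
$$\mathbb P\big(|\langle a_v,Z\rangle|\ge B_2\sqrt\delta,\ \|Z\|\le B_3\sqrt\delta\big)\ge2p_0 .$$

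Build a second run by flipping $\zeta_t$ for $t'<t\le t_{k+1}$ and keeping all other draws. It has the same conditional law. Its noise sum is $-Z$, and $\varpi'_k=-\varpi_k+O(\delta)$. By (6), the two values of $E$ differ by $O(\delta)$. By (7), the leading term of $\upsilon_k-\upsilon'_k$ involves only the sum of the two residuals, in which $Z$ cancels.

So, with probability at least $p_0$, the displayed bounds on $Z$ hold, and if neither run has stopped,
$$\pi_k-\pi'_k=(2Z,0,0)+O(\sqrt\delta).$$
For large $k$, the implied constant does not depend on $B_2$ or $B_3$.

Choose $B_2$ large, then scale $\|\cdot\|_c$ down in terms of $B_3$, and then shrink $U$. On this event, if both runs lie in $\mathcal A$, (15) gives
$$\Gamma(Y_{k+1}-Y'_{k+1})\ge(cB_2-C)\sqrt\delta>B_1\sqrt\delta .$$
With further conditional probability at least $\frac12$, the later errors sum to at most $B_1\sqrt\delta$. Then (16) keeps $\Gamma$ bounded away from zero, which is impossible if both runs converge to $\bar Y$.

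Both runs therefore lie in $\mathcal A$ with probability at most $1-p_0/2$. So $\mathbb P(\mathcal A\mid\mathcal F_{t'})\le1-p_0/4$ on the chosen histories. By (17), $\mathbb P(\mathcal A\mid\mathcal F_{t_k})\le1-p_0/8$ for all large $k$. Lévy's zero–one law gives $\mathbb P(\mathcal A)=0$.

Thus $|S|=n$ almost surely on $\mathcal G$. These $n$ columns are independent, so the limit of $w_t$ has exactly $n$ nonzero entries. ∎

## C Theorem 2 in Main Paper

Constants are now absolute. Let $S$ be a set of $k_*$ indices containing the support of $w^*$. With probability $1-o(1)$, no two columns of $X$ are parallel, and
$$XX^\top\succeq\tfrac d4I,\qquad \tfrac n2I\preceq X_S^\top X_S\preceq2nI,\qquad \|y\|\le3\sqrt n,\qquad \operatorname{dist}(\xi,\operatorname{range}X_S)\ge\tfrac12\sqrt n,$$
$$\|\xi\|_\infty\le2\sqrt{\ln n},\qquad \|X^\top\xi\|_\infty\le2\|\xi\|\sqrt{\ln d}.$$
The matrix bounds follow from second moments in Frobenius norm. The others follow from Gaussian tails and Hoeffding's inequality. Given $X$, the vector $y$ has a density, so Theorem 1 applies.

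### C.1 Part (a)

Put $f(t)=\operatorname{sgn}(t)|t|^q$ and $\epsilon'=\epsilon/\sigma^2$. After multiplying $\varphi$ by a constant,
$$\varphi(z)^q=z(1+\epsilon'z^{-2\alpha})^{-\gamma q/2}.$$
For $\alpha=\frac12$ this equals $z+\epsilon'$. For $\alpha\ge\frac23$ we have $0<\gamma<2$, so
$$|\varphi(z)^q-z|\le z\min(1,q\epsilon'z^{-2\alpha})\le(q\epsilon')^{1/(2\alpha)} .$$
In both cases the optimality conditions for $\hat w$ give a multiplier $\lambda$ with
$$\|\hat w-w^\lambda\|_\infty\le q/d^2,\qquad w^\lambda:=f(X^\top\lambda).\tag{18}$$
We compare $\lambda$ with a multiplier built from $X_S$ and $\xi$ alone.

**An oracle multiplier.** Condition on $X_S$ and $\xi$ satisfying the bounds that involve only them. Put $d'=d-k_*$, and let $x$ be uniform on $\{\pm1\}^n$. For $a>0$, let $w^a\in\mathbb R^S$ minimize
$$\tfrac12\|y-X_Sw\|^2+\tfrac{aq}{q+1}\sum_i|w_i|^{1+1/q},$$
and put $\bar r=y-X_Sw^a$. This residual is continuous in $a$, and $\frac12\sqrt n\le\|\bar r\|\le3\sqrt n$. By the intermediate value theorem, we can choose $a$ with
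$$a^q=d'q\,\mathbb E|\langle x,\bar r\rangle|^{q-1}.$$
Jensen's and Khintchine's inequalities give $\frac12\sqrt n\le a\le Cd^{1/q}\sqrt{qn}$.

Put $\bar\lambda=\bar r/a$, $\bar w=f(X^\top\bar\lambda)$ and $T=\langle x,\bar\lambda\rangle$. Then $\bar w_S=w^a$ and $a=d'q\,\mathbb E|T|^{q-1}$. Also $\|w^a\|\le C$, and
$$w^a-w^*_S=(X_S^\top X_S)^{-1}\big(X_S^\top\xi-af^{-1}(w^a)\big).$$
Since $qd^{2/q}\ge2\ln d$, this gives
$$\|\bar w_S-w^*_S\|^2\le Ck_*qd^{2/q}/n.\tag{19}$$
Moreover $\|\bar r\|_\infty\le\|\xi\|_\infty+C\sqrt{k_*}$, so
$$\mu:=\|\bar\lambda\|_\infty^2/\|\bar\lambda\|^2\le Cn^{-9/10}.$$

**Two moment estimates.** For Rademacher sums, Bonami's (1970) inequality states that $\|T\|_{L^v}\le\sqrt{(v-1)/(u-1)}\,\|T\|_{L^u}$ whenever $1<u\le v$. Hence
$$\|T\|_{L^{2q}}\le2\|T\|_{L^{q-1}},\qquad \|T\|_{L^{q-1}}\le\sqrt q\,\|\bar\lambda\|.\tag{20}$$
Next, let $T'$ be obtained from $T$ by replacing one or two signs with independent uniform variables on $[-1,1]$. For $u\ge3$,
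$$(1-u^2\mu)\,\mathbb E|T|^u\le\mathbb E|T'|^u\le\mathbb E|T|^u.\tag{21}$$
The upper bound follows from convexity. For the lower bound, Jensen's inequality lets us delete the replaced terms. By Taylor's formula and convexity of $|\cdot|^{u-2}$, deleting term $j$ lowers the moment by at most $\frac{u^2}2\bar\lambda_j^2\,\mathbb E|T|^{u-2}$. Finally, $\|\bar\lambda\|^2\,\mathbb E|T|^{u-2}\le\mathbb E|T|^u$.

**The oracle nearly interpolates.** The columns outside $S$ are independent of $\bar\lambda$. By (20) and $4^q\le n^{1/10}$,
$$\mathbb E\|\bar w_{S^c}\|^2=d'\,\mathbb E|T|^{2q}\le4^q\|\bar r\|^2/d'\le Cn^{-19/10}.$$
Consider $X\bar w-y=\sum_{i\notin S}X_if(X_i^\top\bar\lambda)-a\bar\lambda$. Its total variance is at most $Cn^{-9/10}$. Averaging over $x_j$ gives $\mathbb E[x_jf(T)]=\bar\lambda_jq\,\mathbb E|T'|^{q-1}$, with sign $j$ replaced. By (21), the mean of $X\bar w-y$ has norm at most $q^2\mu\|\bar r\|\le Cq^2n^{-2/5}$. So, with probability $1-o(1)$,
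$$\|\bar w_{S^c}\|^2\le1/n,\qquad \|X\bar w-y\|\le n^{-3/8}.\tag{22}$$

**Curvature.** Put $\Sigma=\sum_{i\notin S}q|X_i^\top\bar\lambda|^{q-1}X_iX_i^\top$. The diagonal entries of $\mathbb E\Sigma$ equal $a$. For $j\ne l$, averaging over $x_j$ and $x_l$ gives
$$\mathbb E\big[|T|^{q-1}x_jx_l\big]=\bar\lambda_j\bar\lambda_l(q-1)(q-2)\,\mathbb E|T'|^{q-3}.$$
By (21), the off-diagonal part of $\mathbb E\Sigma$ is within $2q^4\mu a$, in Frobenius norm, of a nonnegative multiple of $\bar\lambda\bar\lambda^\top$. So $\mathbb E\Sigma\succeq(1-o(1))aI$. By (20),
$$\mathbb E\|\Sigma-\mathbb E\Sigma\|_F^2\le4^qn^2a^2/d'=o(a^2).$$
Hence $\Sigma\succeq\frac a2I$ with probability $1-o(1)$.

**Comparison.** For $t\ne t'$,
$$\tfrac12\max(|t|,|t'|)^{q-1}\le\frac{f(t)-f(t')}{t-t'}\le q\max(|t|,|t'|)^{q-1}.\tag{23}$$
Put $\mathcal D=\sum_i(w_i^\lambda-\bar w_i)X_i^\top(\lambda-\bar\lambda)$, a sum of nonnegative terms. The lower bound in (23), together with (18) and (22), gives
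$$\frac a{4q}\|\lambda-\bar\lambda\|^2\le\mathcal D\le2n^{-3/8}\|\lambda-\bar\lambda\| .$$
Thus $\mathcal D\le Cqn^{-5/4}$. Since $\|\bar w\|_\infty\le C$, the upper bound in (23) gives
$$\|w^\lambda-\bar w\|^2\le q\big(C+\|w^\lambda-\bar w\|\big)\mathcal D .$$
So $\|w^\lambda-\bar w\|^2\le Cq^2n^{-5/4}\le1/n$. Combining this with (18), (19) and (22) proves (a). ∎

### C.2 Part (b)

Any interpolant $w$ satisfies $\xi=X(w-w^*)$. Taking the inner product with $\xi$ gives
$$\|w-w^*\|_1\ge\frac{\|\xi\|^2}{\|X^\top\xi\|_\infty}\ge\frac14\sqrt{\frac n{\ln d}}.\tag{24}$$
If $w$ has at most $Cn$ nonzero entries, Cauchy–Schwarz gives $\operatorname{Risk}(w)\ge c/\ln d$. This settles case 3. In case 2 the $\ell_1$ minimizer need not be unique, so we bound the supports of all minimizers at once.

Consider the dual program $\max\{y^\top\lambda:\|X^\top\lambda\|_\infty\le1\}$. Let $\lambda^{(i)}$ be a measurably chosen solution with column $i$ deleted, or zero if there is none.

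If $X$ has rank $n$, then almost surely some $\ell_1$ minimizer has as its support a set $B$ of exactly $n$ independent columns. Complementary slackness determines the dual solution $\lambda$ uniquely and gives $\lambda^{(i)}=\lambda$ for $i\notin B$. If $X$ has lower rank, then almost surely every $\lambda^{(i)}$ is zero. In either case,
$$\#\{i:|X_i^\top\lambda^{(i)}|>1\}\le n.\tag{25}$$
Every $\ell_1$ minimizer is supported in $I=\{i:|X_i^\top\lambda|=1\}$.

For a fixed vector $v$ with $N$ nonzero entries,
$$\mathbb P(|\langle x,v\rangle|=1)\le4\,\mathbb P(|\langle x,v\rangle|>1)+2e^{-N/8}.\tag{26}$$
This is the double counting behind Sperner's theorem. Restrict to the support of $v$, and assume its entries are positive. A point with $\langle x,v\rangle=1$ and at least $N/4$ negative signs has at least $N/4$ neighbors with $\langle x,v\rangle>1$. Each point has $N$ neighbors. The probability of fewer than $N/4$ negative signs is at most $e^{-N/8}$. Symmetry gives (26).

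By (24), $y^\top\lambda\ge\frac14\sqrt{n/\ln d}-\sqrt{k_*}$. Also $\|\lambda\|\le2$, since $XX^\top\succeq\frac d4I$, and $\|y\|_\infty\le2n^{1/20}$. By Cauchy–Schwarz, $\lambda$ has at least $cn^{9/10}/\ln d\ge8\ln d$ nonzero entries. Therefore
$$|I|\le n+k_*+\#\big\{i\notin S:\ |X_i^\top\lambda^{(i)}|=1,\ |\operatorname{supp}\lambda^{(i)}|\ge8\ln d\big\}.$$
For $i\notin S$, the column $X_i$ is independent of $\lambda^{(i)}$. By (25) and (26), the last count has expectation at most $4n+2$. Markov's inequality gives $|I|\le Cn$ with probability at least $0.995-o(1)$. This proves (b). ∎

### C.3 Part (c)

By (1), $\varphi(z)/z^{p-1}$ is nondecreasing, and hence so is $\Phi(z)/z^p$. Let $v=X^\top(XX^\top)^{-1}y$, which interpolates and satisfies $\|v\|\le C\sqrt{n/d}$. By optimality of $\hat w$,
$$\Phi(\|\hat w\|_\infty)\le\sum_i\Phi(|v_i|)\le\Phi(\|v\|_p)\sum_i\frac{|v_i|^p}{\|v\|_p^p}=\Phi(\|v\|_p).$$
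Thus
$$\|\hat w\|_\infty\le\|v\|_p\le C\sqrt n\,d^{-\min(1/2,\,1-1/p)} .$$
Finally, $\operatorname{Risk}(\hat w)\ge\|w^*\|^2-2\|w^*\|_1\|\hat w\|_\infty$ and $\|w^*\|_1\le\sqrt{k_*}$. This proves (c). ∎
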